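\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\g}{\mathsf{g}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}

\title{A short proof of identification for mediational effects of longitudinal modified treatment policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of \citet{gilbert2024} that identifies interventional direct and indirect effects of longitudinal modified treatment policies by sequential regression. Each regression is the conditional mean of a counterfactual in which the intervention starts late. Starting one node earlier changes a single argument of a structural function, and an elementary lemma shows that it changes the same argument of the regression. One backward induction then yields both factors of the identifying formula, without passing through the extended g-formula. The same lemma gives the inverse probability weighted representation. We also clarify how the positivity condition must be read for continuous variables.
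\end{abstract}

\section{Introduction}\label{sec:intro}

Mediation analysis asks how much of a treatment's effect is carried by a given intermediate variable. When treatment also affects confounders of the mediator and outcome, it is common to study ``interventional'' effects, in which the mediator is drawn at random from a counterfactual distribution \citep{vanderweele2014}. These effects were extended to longitudinal data by \citet{vanderweele2017} and \citet{diaz2023med}. A separate literature studies ``modified treatment policies,'' which assign treatment as a function of the value it would naturally have taken \citep{robins2004multiple,diaz2012,haneuse2013}. \citet{gilbert2024} joined the two. Their main theorem identifies the interventional effects of longitudinal modified treatment policies (LMTPs) through sequential regressions of the kind introduced by \citet{bang2005}.

Their proof relabels the data in two ways, once for the outcome and once for the mediator. It applies the sequential regression formula for LMTPs to each relabeling, and then runs a further induction to bring the mediator recursion into the stated form. The causal content lies in the LMTP formula, which is invoked without a derivation. That formula is Theorem~1 of \citet{diaz2023lmtp}, where it is obtained in two stages. The counterfactual mean is first written as the extended g-formula \citep{robins2004multiple,richardson2013}, an integral over all trajectories of covariates and natural treatment values. The integral is then rewritten as nested regressions. \citet{diaz2026seq} follow the same two stages for a larger class of policies.

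We prove the mediation theorem directly from the structural equations, with one lemma about a single timepoint and one induction. The argument needs no trajectory integral, no relabeling, and no earlier identification theorem. It conditions only on observed variables.

The ingredients have precedents. Counterfactuals that follow the observed treatment for a time and a policy thereafter come from structural nested models \citep{robins2004snm}. Backward induction along them is a familiar argument for regimes that do not depend on the natural value of treatment; see, for example, \citet{sojitra2024}. \citet{shahn2025} uses these counterfactuals for modified treatment policies, and appeals to the extended g-formula to identify their conditional means in his two-timepoint exposition. Writing a counterfactual as a function of the current treatment, the history, and the later errors is also standard; see \citet[Appendix~B.3]{diaz2026cens}. Our lemma is a structural form of the single-timepoint identity of \citet{haneuse2013}. The contribution here is the observation that this identity, applied to late-starting counterfactuals, is all that the mediation theorem requires.

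Section~\ref{sec:setup} sets out the model. Section~\ref{sec:iden} states the results and outlines the argument, and Section~\ref{sec:discussion} compares it with the earlier route. The proof of the theorem is in Section~\ref{sup:iden} of the supplement.

\section{Model setup}\label{sec:setup}

\subsection{Notation}

We keep the notation of \citet{gilbert2024}. In time order, the variables recorded for one unit are
\[
X=(L_1,A_1,Z_1,M_1,\ldots,L_\tau,A_\tau,Z_\tau,M_\tau,L_{\tau+1}).
\]
Here $L_t$ is a covariate, $A_t$ a treatment (possibly with a censoring indicator), $Z_t$ an intermediate confounder, and $M_t$ a mediator with finite range. The outcome $Y=L_{\tau+1}$ is real. The remaining variables take values in arbitrary standard Borel spaces.

For $W\in\{L,A,Z,M\}$, the history $H_{W,t}$ consists of everything listed before $W_t$. An overbar denotes a whole sequence, as in $\bar m=(m_1,\ldots,m_\tau)$. An underbar denotes the part of a sequence from the indicated time onward, as in $\underline m_t=(m_t,\ldots,m_\tau)$. We write $\g_{A,t}$ and $\g_{M,t}$ for the conditional density or mass functions of $A_t$ and $M_t$ given their histories, when these exist.

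\subsection{Structural equation model and definition of causal effects}

Each variable is generated by an equation $W_t=f_{W,t}(H_{W,t},U_{W,t})$. The vector $U$ of all the errors may have dependent components. The sequence $\underline U_{L,t}$ includes the outcome error $U_{L,\tau+1}$.

An LMTP is a sequence $\dd=(\dd_1,\ldots,\dd_\tau)$ of functions of a treatment value and a history. To apply it, solve the equations in time order. On reaching $A_t$ with history $h$, compute the natural value $a=f_{A,t}(h,U_{A,t})$ and record $\dd_t(a,h)$ in its place. Later equations and policies see only the recorded values. The resulting mediator sequence is $\bar M(\bar A^{\dd})$. If we also record a fixed value $m_t$ at each $M_t$ as the equations are solved, the resulting outcome is $Y(\bar A^{\dd},\bar m)$.

Let $\bar J(\bar A^{\dd})$ be independent of $U$ and distributed as $\bar M(\bar A^{\dd})$. For two policies $\dd'$ and $\dd^\star$, the target parameter is
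\[
\theta=\theta(\dd',\dd^\star)=\E[Y(\bar A^{\dd'},\bar J(\bar A^{\dd^\star}))].
\]
The interventional direct effect is $\theta(\dd',\dd^\star)-\theta(\dd^\star,\dd^\star)$, and the indirect effect is $\theta(\dd',\dd')-\theta(\dd',\dd^\star)$.

\section{Identification of interventional mediation effects}\label{sec:iden}

\subsection{Assumptions and sequential regression}

Write $A_t'=\dd_t'(A_t,H_{A,t})$ and $A_t^\star=\dd_t^\star(A_t,H_{A,t})$. Both are functions of the observed data.

\begin{assumption}[Conditional exchangeability]\label{ass:exch}
For $t=1,\ldots,\tau$:
\begin{enumerate}[(i)]
\item $U_{A,t}\indep(\underline U_{Z,t},\underline U_{M,t},\underline U_{L,t+1},\underline U_{A,t+1})\mid H_{A,t}$;
\item $U_{M,t}\indep(\underline U_{L,t+1},\underline U_{A,t+1},\underline U_{Z,t+1})\mid H_{M,t}$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Positivity]\label{ass:pos}
For $t=1,\ldots,\tau$:
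\begin{enumerate}[(i)]
\item every null set for the law of $(A_t,H_{A,t})$ is null for the laws of $(A_t',H_{A,t})$ and $(A_t^\star,H_{A,t})$;
\item if $\PP(M_t=m_t)>0$, every null set for the law of $(M_t,H_{M,t})$ is null for the law of $(m_t,H_{M,t})$.
\end{enumerate}
\end{assumption}

Assumption~\ref{ass:exch} is exactly that of \citet{gilbert2024}. Assumption~\ref{ass:pos} states positivity as absolute continuity, as in \citet{dawid2010}. \citet{gilbert2024} state it in terms of supports, and add piecewise-smooth invertibility of the policy when the treatment is not discrete. With ``support'' meaning the set of positive mass or density, their conditions imply ours (Proposition~\ref{prop:pos}). Section~\ref{sup:pos} also covers policies that are not invertible and the reading by closed supports.

Fix $\bar m$, which we suppress from the notation. Put $\Q'_{Z,\tau+1}=Y$ and $\Q^\star_{M,\tau+1}=1$, and for $t=\tau,\ldots,1$ define\footnote{The source prints $A_t^\star$ as the argument of $\Q_{M,t+1}$ in the third recursion. We use $A_{t+1}^\star$, as its proof does.}
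\begin{align*}
\Q_{L,t}(h)&=\E[\Q'_{Z,t+1}\mid M_t=m_t,H_{M,t}=h], & \Q'_{L,t}&=\Q_{L,t}(H_{M,t}),\\
\Q_{Z,t}(a,h)&=\E[\Q'_{L,t}\mid A_t=a,H_{A,t}=h], & \Q'_{Z,t}&=\Q_{Z,t}(A_t',H_{A,t}),\\
\Q_{M,t}(a,h)&=\E[\one\{M_t=m_t\}\Q^\star_{M,t+1}\mid A_t=a,H_{A,t}=h], & \Q^\star_{M,t}&=\Q_{M,t}(A_t^\star,H_{A,t}).
\end{align*}
Any versions of these regressions may be used. The last step conditions on nothing: $\Q'_{L,0}=\E[\Q'_{Z,1}]$ and $\Q^\star_{M,0}=\E[\Q^\star_{M,1}]$. If $Y$ takes both signs, we suppose that the expectations defining $\theta$ and the regressions converge absolutely.

\begin{theorem}[Identification; \citealp{gilbert2024}]\label{theo:iden}
Under Assumptions~\ref{ass:exch} and~\ref{ass:pos},
\[
\theta=\sum_{\bar m}\varphi(\bar m)\lambda(\bar m),\qquad\text{where }\varphi(\bar m)=\Q'_{L,0}\text{ and }\lambda(\bar m)=\Q^\star_{M,0}.
\]
\end{theorem}

\begin{proof}
The proof is given in Section~\ref{sup:iden}.
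\end{proof}

\subsection{Inverse probability weighted identification}

Assumption~\ref{ass:pos} supplies three density ratios. Let $\G'_{A,t}$ and $\G^\star_{A,t}$ be the densities of the laws of $(A_t',H_{A,t})$ and $(A_t^\star,H_{A,t})$ with respect to the law of $(A_t,H_{A,t})$, evaluated at the observed data. The corresponding ratio for the mediator is $\G_{M,t}=\one\{M_t=m_t\}/\g_{M,t}(m_t\mid H_{M,t})$. We recover the weighted formulas of \citet{gilbert2024}.

\begin{corollary}\label{cor:ipw}
Under Assumptions~\ref{ass:exch} and~\ref{ass:pos}, for every $\bar m$ with $\lambda(\bar m)>0$,
\[
\varphi(\bar m)=\E\Big[Y\prod_{t=1}^\tau\G'_{A,t}\G_{M,t}\Big],\qquad
\lambda(\bar m)=\E\Big[\one\{\bar M=\bar m\}\prod_{t=1}^\tau\G^\star_{A,t}\Big].
\]
\end{corollary}

\begin{proof}
The proof is given in Section~\ref{sup:ipw}.
\end{proof}

\subsection{Overview of the proof}

We switch the intervention on one node at a time, beginning with the last. For $\tau=2$ this produces the chain
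\[
Y\ \longrightarrow\ Y_{M,2}\ \longrightarrow\ Y_{A,2}\ \longrightarrow\ Y_{M,1}\ \longrightarrow\ Y_{A,1}=Y(\bar A^{\dd'},\bar m),
\]
where the subscript names the first node intervened on. At that node the history and the natural value are still the observed ones, because nothing earlier has been changed. Neighbors in the chain are therefore the same function of the observed history, the later errors, and the value recorded at one node. They differ only in that value. By exchangeability, changing the value commutes with averaging over the later errors. Each arrow thus amounts to regressing and then substituting, which is one step of the recursion in Theorem~\ref{theo:iden}.

\section{Discussion}\label{sec:discussion}

The natural value of treatment is what makes the forward argument laborious. After the first intervention every natural value is counterfactual, and its distribution has to be carried along with that of the counterfactual history. In the backward argument, the only natural value modified at a given step is an observed one. All later natural values stay inside a function whose form is never needed. The indicators in the mediator recursion also appear in their final form, so no second induction is required.

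The direct argument also explains the form of Assumption~\ref{ass:exch}(ii). Theorem~1 of \citet{diaz2023lmtp}, quoted as it stands for the interleaved sequence $A_1,M_1,A_2,M_2,\ldots$, would require $U_{M,t}$ to be conditionally independent of the later mediator errors as well. Assumption~\ref{ass:exch} does not provide this. Our proof does not need it, since the equation of a mediator that has been fixed is never evaluated.

If $\bar J$ is drawn conditionally on $L_1$, the same induction applies. Conditioning \eqref{eq:claim} at $t=1$ on $L_1$ shows that the parameter is then $\sum_{\bar m}\E\{\E[\Q'_{Z,1}\mid L_1]\,\E[\Q^\star_{M,1}\mid L_1]\}$. We have not addressed estimation or efficiency, nor policies that depend on earlier natural values, for which the recursion must be enlarged \citep{diaz2026seq}.

\clearpage
\section*{Supplementary Materials}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
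\renewcommand{\theequation}{S\arabic{equation}}

\section{Technical note on notation}\label{sup:note}

All functions are measurable, and equalities of random variables hold almost surely. Expectations of nonnegative variables may be infinite. A term with $\lambda(\bar m)=0$ counts as zero. Conditioning on $(A_{\tau+1},H_{A,\tau+1})$ means conditioning on all of $X$.

We use one standard fact \citep[Theorems~6.3 and~6.4]{kallenberg2002}. A variable $V$ in a standard Borel space has a regular conditional distribution $\kappa(dv\mid t)$ given any variable $T$, and $\E[F(T,V)\mid T]=\int F(T,v)\,\kappa(dv\mid T)$ for every $F\ge0$.

\section{Identification (Theorem~\ref{theo:iden})}\label{sup:iden}

\begin{lemma}[Substitution]\label{lem:sub}
Let $B\indep V\mid H$. Let $D$ be a function of $(B,H)$ such that every null set for the law of $(B,H)$ is null for the law of $(D,H)$. Then, for any functions $F\ge0$ and $q$,
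\[
\E[F(B,H,V)\mid B,H]=q(B,H)\quad\Longrightarrow\quad\E[F(D,H,V)\mid B,H]=q(D,H).
\]
\end{lemma}

\begin{proof}
The conditional distribution $\kappa(dv\mid h)$ of $V$ given $H$ is also its conditional distribution given $(B,H)$. So the two conditional expectations equal $q_0(B,H)$ and $q_0(D,H)$, where $q_0(b,h)=\int F(b,h,v)\,\kappa(dv\mid h)$. By hypothesis $\{q\ne q_0\}$ is null for the law of $(B,H)$, and hence for the law of $(D,H)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:iden}]
Suppose first that $Y\ge0$, and fix $\bar m$ with $\PP(M_t=m_t)>0$ for all $t$. Let $Y_{A,t}$ and $Y_{M,t}$ be the outcomes when the intervention $(\dd',\bar m)$ is applied only from node $A_t$ onward and only from node $M_t$ onward, respectively. Let $I_t$ indicate that the mediators from time $t$ onward equal $\underline m_t$ when $\dd^\star$ is applied only from $A_t$ onward. Put $Y_{A,\tau+1}=Y$ and $I_{\tau+1}=1$.

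Lemma~\ref{lem:sub} applies to each row of the following table.
\begin{center}
\begin{tabular}{cccccc}
\toprule
 & $B$ & $H$ & $D$ & $F(B,H,V)$ & $F(D,H,V)$\\
\midrule
(a) & $M_t$ & $H_{M,t}$ & $m_t$ & $Y_{A,t+1}$ & $Y_{M,t}$\\
(b) & $A_t$ & $H_{A,t}$ & $A_t'$ & $Y_{M,t}$ & $Y_{A,t}$\\
(c) & $A_t$ & $H_{A,t}$ & $A_t^\star$ & $\one\{M_t=m_t\}I_{t+1}$ & $I_t$\\
\bottomrule
\end{tabular}
\end{center}
Here $V$ is the list of later errors in Assumption~\ref{ass:exch}(ii) for row (a), and in Assumption~\ref{ass:exch}(i) for rows (b) and (c). To compute $F(b,h,v)$, start from history $h$, record $b$ at node $B$, and solve the later equations with errors $v$. In rows (a) and (b), apply $(\dd',\bar m)$ at the later nodes and return the outcome; this uses no mediator error. In row (c), apply $\dd^\star$ at the later nodes and return the indicator that the mediators from time $t$ onward equal $\underline m_t$. The last two columns then hold by definition. Since $B$ is a function of $H$ and its own error, Assumption~\ref{ass:exch} gives $B\indep V\mid H$. Assumption~\ref{ass:pos} is the condition on null sets.

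We show by backward induction that
\begin{equation}\label{eq:claim}
\E[Y_{A,t}\mid A_t,H_{A,t}]=\Q'_{Z,t},\qquad \E[I_t\mid A_t,H_{A,t}]=\Q^\star_{M,t}.
\end{equation}
This holds by definition at $\tau+1$. Assume it at $t+1$. In each line below, the left side follows by iterated expectation, and the implication is Lemma~\ref{lem:sub} for that row:
\begin{align*}
&\text{(a)}& \E[Y_{A,t+1}\mid M_t,H_{M,t}]&=\E[\Q'_{Z,t+1}\mid M_t,H_{M,t}] &&\Longrightarrow\ \E[Y_{M,t}\mid M_t,H_{M,t}]=\Q'_{L,t},\\
&\text{(b)}& \E[Y_{M,t}\mid A_t,H_{A,t}]&=\Q_{Z,t}(A_t,H_{A,t}) &&\Longrightarrow\ \E[Y_{A,t}\mid A_t,H_{A,t}]=\Q'_{Z,t},\\
&\text{(c)}& \E[\one\{M_t=m_t\}I_{t+1}\mid A_t,H_{A,t}]&=\Q_{M,t}(A_t,H_{A,t}) &&\Longrightarrow\ \E[I_t\mid A_t,H_{A,t}]=\Q^\star_{M,t}.
\end{align*}
Lines (a) and (c) start from the induction hypothesis, and line (b) starts from the conclusion of (a). This proves \eqref{eq:claim}.

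At $t=1$ we have $Y_{A,1}=Y(\bar A^{\dd'},\bar m)$ and $I_1=\one\{\bar M(\bar A^{\dd^\star})=\bar m\}$. Because $\bar J(\bar A^{\dd^\star})$ is independent of $U$,
\[
\theta=\sum_{\bar m}\E[Y_{A,1}]\,\E[I_1]=\sum_{\bar m}\varphi(\bar m)\lambda(\bar m).
\]

It remains to remove the two initial restrictions. Row (c) is valid for every $\bar m$, so $\E[I_1]=\lambda(\bar m)$ always. If $\PP(M_t=m_t)=0$ for some $t$, then $\Q_{M,t}(A_t,H_{A,t})=0$, and Assumption~\ref{ass:pos}(i) carries this back to $\lambda(\bar m)=0$. Such $\bar m$ contribute to neither sum.

For signed $Y$, apply the result to $Y^+$ and $Y^-$ and subtract. To see that their recursions $\Q^{(+)}$ and $\Q^{(-)}$ subtract correctly, consider the relation ``$\Q=\Q^{(+)}-\Q^{(-)}$ almost surely where both terms are finite.'' It holds at time $\tau+1$. It survives each substitution by Assumption~\ref{ass:pos}. It survives each regression because a nonnegative variable is almost surely finite where its conditional mean is finite. At time $0$ both terms are finite whenever $\lambda(\bar m)>0$, since $\theta$ converges absolutely.
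\end{proof}

\section{IPW identification}\label{sup:ipw}

In Lemma~\ref{lem:sub}, let $\G$ be the density of the law of $(D,H)$ with respect to that of $(B,H)$, evaluated at $(B,H)$. For any nonnegative function $w$ of $H$,
\[
\E[w\,F(D,H,V)]=\E[w\,q(D,H)]=\E[w\,\G\,q(B,H)]=\E[w\,\G\,F(B,H,V)].
\]
Apply this alternately to rows (b) and (a), with $w$ the product of the weights collected so far:
\[
\varphi(\bar m)=\E[Y_{A,1}]=\E[\G'_{A,1}Y_{M,1}]=\E[\G'_{A,1}\G_{M,1}Y_{A,2}]=\cdots=\E\Big[Y\prod_{t=1}^\tau\G'_{A,t}\G_{M,t}\Big].
\]
For signed $Y$, treat $Y^+$ and $Y^-$ separately. In the same way, row (c) gives $\lambda(\bar m)=\E[I_1]=\E[\G^\star_{A,1}\one\{M_1=m_1\}I_2]$, and iterating yields the second formula of Corollary~\ref{cor:ipw}. \qed

\section{More on positivity}\label{sup:pos}

\subsection{The support conditions of the source}

In the notation of the table, both parts of the positivity assumption of \citet{gilbert2024} require the substitution $(B,H)\mapsto(D,H)$ to preserve the support of $(B,H)$. For a treatment that is not discrete, they also require the conditional support to split into intervals, understood to be countably many, on each of which the policy has a differentiable inverse.

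\begin{proposition}\label{prop:pos}
Let each treatment be discrete or have a conditional Lebesgue density, and let ``support'' mean the set where the conditional mass or density is positive. Then these conditions imply Assumption~\ref{ass:pos}.
\end{proposition}

\begin{proof}
Let $N$ be null for the law of $(B,H)$. Write $N_h$ for its section at $h$, and $S_h$ for the support of $B$ given $H=h$. Given $H=h$, we have $D\in S_h$ almost surely. If $B$ is discrete, then $N_h\cap S_h$ is empty for almost every $h$, and we are done. Otherwise $N_h\cap S_h$ has Lebesgue measure zero for almost every $h$. A differentiable function maps Lebesgue null sets to Lebesgue null sets \citep[Lemma~7.25]{rudin1987}. Applying this to each inverse shows that the treatment values sent into $N_h\cap S_h$ form a Lebesgue null set. Hence $\PP(D\in N_h\mid H=h)=0$.
\end{proof}

If the treatment has an additional discrete coordinate, such as a censoring indicator, the same argument applies on each of its levels.

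\subsection{Other readings of positivity}

Positivity enters Lemma~\ref{lem:sub} only to allow an arbitrary version $q$ in place of $q_0$. This gives two variants, which we state for $Y\ge0$; a signed outcome is split into $Y^+$ and $Y^-$. The use of continuity to select versions follows \citet{gill2001}.

\begin{proposition}\label{prop:versions}
Suppose that Assumption~\ref{ass:exch} holds.
\begin{enumerate}[(i)]
\item For arbitrary policies, the regressions have versions for which the formula of Theorem~\ref{theo:iden} holds. The formula is therefore correct whenever its value does not depend on the versions.
\item Suppose the variables lie in separable metric spaces, the substitutions preserve the closed supports, and the functions $q_0$ for rows (a)--(c) are continuous. Then the formula holds for all continuous versions.
\end{enumerate}
\end{proposition}

\begin{proof}
At each step of the induction, the left side of the implication shows that $q_0$ is a version of the regression being defined. Choosing $q=q_0$ proves (i). For (ii), a continuous version $q$ agrees with $q_0$ on a closed set of probability one, and so on the closed support of $(B,H)$. That support contains $(D,H)$ almost surely. Thus the conclusion of Lemma~\ref{lem:sub} holds for $q$, and the induction is unchanged.
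\end{proof}

Closed supports alone do not identify $\theta$, even for a smooth invertible policy. Take $\tau=1$, with $L_1$, $Z_1$ and $M_1$ constant. Let $A_1$ be uniform on a dense open set $S\subset\mathbb R$ of finite Lebesgue measure, so that its closed support is $\mathbb R$. Let both policies be $a\mapsto a+c$, with $c$ so large that $\PP(A_1+c\notin S)>0$. The outcome equations $Y=0$ and $Y=\one\{A_1\notin S\}$ both satisfy Assumption~\ref{ass:exch} and give the same observed law. Yet $\theta=0$ for the first and $\theta>0$ for the second. Some qualification such as those in Propositions~\ref{prop:pos} and~\ref{prop:versions} is therefore needed in any correct reading of the theorem.

\end{document}
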